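\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\calL}{\mathcal L}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Det}{\operatorname{det}}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{Sub-Jacobians and Schatten Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60H07; Secondary 28C20, 47B10}
\keywords{Wiener space, monotone shifts, sub-Jacobian, Schatten classes,
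absolute continuity}

\begin{abstract}
We study how far, in the scale of Schatten classes $S_p$, a monotone shift
$I+u$ of the Wiener space keeps a non-trivial Jacobian. If $u$, its divergence
and the $S_4$-norm of its derivative have fourth moments, the regularized
Jacobians converge in probability to a limit which is strictly positive wherever
$I+\nabla u$ is invertible. We show that the Schatten exponent $4$ is exact:
below any non-increasing sequence of singular values outside $\ell^4$ there is a
bounded, divergence free contraction $u$ such that $I+u$ makes the Wiener measure
singular. We also construct segments $I+tu$, $|t|\le1$, which preserve the class
of the Wiener measure at $m$ prescribed times, including $0$, and are singular at
all the others, with $\nabla u\in S_p$ for every $p>2m$. For strict contractions
whose sub-Jacobians are strictly positive at these times, this is impossible with
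an integrable $S_{2m}$-norm.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Since the works of Ramer and Kusuoka (cf.\ \cite{Ramer,Kus}), the change of
variables formula for a general anticipating shift $U=I+u$ of the Wiener space
has been written with the Carleman--Fredholm determinant, hence for a
Hilbert--Schmidt derivative $\nabla u$ (cf.\ \cite{BOOK,Bog}, and \cite{B-K} for
transport maps). This hypothesis is not needed for adapted shifts, by the
Girsanov theorem, and it can be weakened for flows
(cf.\ \cite{B-MW,MW-Z,Zakai}). For monotone shifts, Feyel and \"Ust\"unel
\cite[Section 5.1]{F-U} proposed to drop it altogether. They regularize $u$ with
the Ornstein--Uhlenbeck semigroup and take the lower limit of the Jacobians. The
resulting sub-Jacobian gives absolute continuity on the set where it does not
vanish, and they point out that it may be non-trivial, by a renormalization, even
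though its factors have no meaning separately. It remains to know when the
sub-Jacobian is different from zero and when such a renormalization really takes
place. We examine both questions in the scale of the Schatten classes $S_p$, and
in both the critical exponent turns out to be $4$, rather than $2$.

We begin in finite dimension, where we bound $\tr(\nabla u)^2$ and
$\tr(\nabla u)^3$, independently of the dimension, in terms of the fourth moments
of $u$, of its divergence $\delta u$ and of the $S_4$-norm of $\nabla u$. No such
bound holds pointwise. When these three moments are finite, we deduce that the
regularized Jacobians of a monotone shift converge in probability to a limit which
is strictly positive wherever $I+\nabla u$ is invertible (Theorem \ref{thm-S4}).
For strict contractions with a bounded $S_4$-norm and a suitable exponential
moment of $\delta u$, the full change of variables formula holds (Theorem
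\ref{thm-equality}). As far as we know, these results were not available beyond
the Hilbert--Schmidt class. We then show by an example that $S_4$ cannot be
enlarged at all, even for a bounded contraction with $\delta u=0$ (Theorem
\ref{thm-sharp}).

Afterwards we turn to the segments $I+tu$, $|t|\leq 1$. Between two transport
maps, absolute continuity propagates along the segment by log-concavity
(cf.\ \cite[Proposition 6]{F-U}). Monotone shifts behave quite differently: the
set of non-singular times can be any set of $m$ points containing $0$, with
$\nabla u\in S_p$ for all $p>2m$ (Theorem \ref{thm-finite}), and any $F_\sigma$
set containing $0$, with $\nabla u$ compact (Theorem \ref{thm-Fsigma}). The
exponent $2m$ is optimal among the strict contractions whose sub-Jacobians are
strictly positive at the $m$ given times (Theorem \ref{thm-lower}). The case
$m=2$ shows that, for strict contractions with a bounded $S_p$-norm, a
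cancellation between two divergent factors of the Jacobian is possible exactly
when $p>4$.

The exponent $4$ has a classical linear precedent. If $K$ is skew-adjoint, then
$(I+K)(I+K)^*=I-K^2$, so that by the Feldman--H\'ajek theorem (cf.\ \cite{Bog})
$I+K$ preserves the class of the Wiener measure if and only if $K\in S_4$; this
map, however, is a shift along the Cameron--Martin space only for $K\in S_2$. Our
starting identity is a Gaussian form of the fact that Jacobians are null
Lagrangians (cf.\ \cite{Ball}), and it is of the same nature as the moment
identities of Privault \cite{Priv} for Skorohod integrals. Here it is used to
estimate the traces in terms of the Skorohod integral. The examples are infinite
products and rest on the theorem of Kakutani \cite{Kak}.

\section{Preliminaries and notations}
\noindent
After the choice of an orthonormal basis, we may suppose that the abstract Wiener
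space $(W,H,\mu)$ is $W=\R^\N$, $H=\ell^2$, with the standard Gaussian product
measure. We write $\pi_n$ for the projection on the first $n$ coordinates and
$V_n$ for the sigma algebra that they generate. The Sobolev derivative $\nabla$,
the divergence $\delta$, the operator $\calL=\delta\nabla$, the semigroup
$P_\tau=e^{-\tau\calL}$ and the spaces $\DD_{p,s}(H)$, with norms
$\|\cdot\|_{p,s}$, are as in \cite{ASU}, and $\|\cdot\|_p$ is the norm of
$L^p(\mu)$. The Meyer inequalities (cf.\ \cite{ASU}) give, with a constant
independent of the dimension,
\begin{equation}\label{meyer}
\|\delta v\|_4\le C\|v\|_{4,1},\qquad
\|\nabla\calL^{-1}F\|_{4,1}\le C\|F\|_4\quad\text{if }E[F]=0 .
\end{equation}

For an operator $A$ on $H$, $\|A\|$ is the operator norm, $s_j(A)$ are the
singular values and $|A|_p=(\sum_j s_j(A)^p)^{1/p}$ is the norm of $S_p$. If
$A\in S_k$ has the eigenvalues $z_j$, then
$\Det_k(I+A)=\prod_j(1+z_j)\exp\sum_{i=1}^{k-1}(-z_j)^i/i$. This function is
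continuous on $S_k$, it vanishes exactly when $I+A$ is not invertible, and
(cf.\ \cite[Chapter 9]{Simon})
\begin{align}
\Det_2(I+A)&=\Det_k(I+A)\exp\Big(-\sum_{i=2}^{k-1}\frac{(-1)^i}{i}\tr A^i\Big)
&&\text{if }A\in S_2,\label{det-1}\\
|\log\Det_k(I+A)|&\le (1-\|A\|)^{-1}|A|_k^k&&\text{if }\|A\|<1.\label{det-2}
\end{align}

By a \emph{field} we mean an element $u$ of $L^2(\mu,H)$ whose coordinates $u^i$
belong to $\DD_{2,1}$ and whose matrix $\nabla u=(\partial_ju^i)$ is a bounded
operator with $\|\nabla u\|\in L^2(\mu)$. The divergence, if it exists, is defined
by duality with the cylindrical polynomials. We have
$\nabla P_\tau u=e^{-\tau}P_\tau\nabla u$,
$\delta P_\tau u=e^{\tau}P_\tau\delta u$ and
\begin{equation}\label{cond}
\nabla\pi_nE[u|V_n]=\pi_nE[\nabla u|V_n]\pi_n,\qquad
\delta\pi_nE[u|V_n]=E[\delta u|V_n].
\end{equation}
We put $U_t=I+tu$ and $U=U_1$. The shift $U$ is \emph{monotone} if
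$(h+\nabla u\,h,h)\ge0$ a.s.\ for all $h\in H$; then so is $I+P_\tau u$. The field
is a \emph{strict contraction} if $\|\nabla u\|\le\kappa$ a.s.\ for a constant
$\kappa<1$.

For $u\in\DD_{p,1}(H)$, $p>1$, the Gaussian Jacobian is
$$
\La(u)=\Det_2(I+\nabla u)\exp\big(-\delta u-\tfrac12|u|^2\big).
$$
On $\R^n$ it equals $\det(I+\nabla u)\exp(-x\cdot u-\frac12|u|^2)$. If
$u\in\DD_{p,1}(H)$ and $U$ is monotone, then $\La(u)\ge0$ and
\begin{equation}\label{sub}
E[f\circ U\,\La(u)]\le E[f]
\end{equation}
for $0\le f\in C_b(W)$ (cf.\ \cite[Lemma 6]{F-U}, \cite[Theorem 6.3.1]{BOOK}). Such
an inequality always extends to Borel $f\geq 0$. Fix any sequence
$\tau_n\downarrow0$ (in \cite{F-U}, $\tau_n=1/n$). The \emph{sub-Jacobian} of a
monotone shift is
$$
\la(u)=\liminf_n\La(P_{\tau_n}u),
$$
and by the Fatou lemma it satisfies (\ref{sub}) in place of $\La(u)$.

\begin{definition}
The time $t$ is called singular for $u$ if $U_t\mu\perp\mu$. It is called regular
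if, for every choice of $(\tau_n)$, $\La(tP_{\tau_n}u)$ converges a.s.\ to a
strictly positive limit $\la(tu)$ and $E[f\circ U_t\,\la(tu)]=E[f]$ for all
$f\in C_b(W)$.
\end{definition}

\noindent
At a regular time $U_t\mu$ is equivalent to $\mu$. At a singular time, any $J\ge0$
such that $E[f\circ U_t\,J]\le E[f]$ for all $f\ge0$ vanishes a.s., as one sees by
taking the indicator of a null set which carries $U_t\mu$. In that case no method
of regularization can produce a non-trivial sub-Jacobian.

Finally we recall the theorem of Kakutani \cite{Kak}. If $Z_k>0$ are independent,
of mean one, and $\sum_kE[(\sqrt{Z_k}-1)^2]<\infty$, then $\prod_kZ_k$ converges
a.s.\ and in $L^1$ to a strictly positive limit. Two product probabilities with
equivalent factors are mutually singular if the squared Hellinger distances of the
factors are not summable.

\section{Traces and determinants in finite dimension}
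\noindent
In this section $E$ is the Gaussian expectation on $\R^n$.

\begin{lemma}\label{lem-moments}
Let $w$ be a polynomial field on $\R^n$ and put $a=\delta w$,
$b=|w|^2+\tr(\nabla w)^2$, $c=\tr(\nabla w)^3$. Then
\begin{gather}
E[a^3-3ab-2c]=0,\label{cubic}\\
E[a^4-6a^2b+3b^2-8ac-6\tr(\nabla w)^4]=0.\label{quartic}
\end{gather}
\end{lemma}
\nproof
Take first $w$ smooth and of compact support. For small $t$, $I+tw$ is a
diffeomorphism, hence $E[\La(tw)]=1$. Uniformly on $\R^n$,
$$
\log\La(tw)=-ta-\frac{t^2}2b+\frac{t^3}3c-\frac{t^4}4\tr(\nabla w)^4+O(t^5).
$$
The two identities say that the coefficients of $t^3$ and $t^4$ in $E[\La(tw)]$
vanish. For polynomial $w$, apply them to $\chi(x/R)w(x)$, where $\chi$ is a smooth
cut-off function, and let $R\to\infty$ by dominated convergence.
\nqed

\noindent
For a field whose divergence exists, we define
$$
\|u\|_X=\|u\|_4+\|\delta u\|_4+\big\|\,|\nabla u|_4\big\|_4 .
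$$

\begin{proposition}\label{prop-traces}
There is a constant $C$, independent of $n$, such that every polynomial field on
$\R^n$ satisfies
$$
\|\tr(\nabla u)^2\|_2\le C\|u\|_X^2,\qquad
\|\tr(\nabla u)^3\|_{4/3}\le C\|u\|_X^3 .
$$
\end{proposition}
\nproof
Suppose first that $\delta u=0$ and $\|u\|_X\le1$. Let $v$ be a polynomial field
with $\|v\|_{4,1}\le1$. Put $A=\nabla u$, $B=\nabla v$, $F=\delta v$ and
$$
b_0=|u|^2+\tr A^2,\qquad b_1=(u,v)+\tr AB,\qquad b_2=|v|^2+\tr B^2 .
$$
We apply (\ref{quartic}) to $w=u+tv$, for which $a=tF$ and $b=b_0+2tb_1+t^2b_2$. The
coefficients of $1$, $t^2$ and $t$ give respectively
\begin{align}
E[b_0^2]&=2E[\tr A^4],\label{id-0}\\
2E[b_1^2]&=E\big[b_0(F^2-b_2)+4F\tr A^2B+4\tr A^2B^2+2\tr(AB)^2\big],\label{id-2}\\
2E[F\tr A^3]&=3E[b_0b_1]-6E[\tr A^3B].\label{id-1}
\end{align}
By the H\"older inequality for Schatten norms, $|\tr A^2B|\le|A|_4^2|B|_2$, and the
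trace of a product of four factors is bounded by the product of their
$S_4$-norms. Moreover $|B|_4\le|B|_2$, $\|b_2\|_2\le C$ and, by (\ref{meyer}),
$\|F\|_4\le C$. Hence (\ref{id-0}) gives $\|b_0\|_2\le\sqrt2$, then (\ref{id-2})
gives $\|b_1\|_2\le C$, and then (\ref{id-1}) gives $|E[F\tr A^3]|\le C$.

Every centered polynomial $F$ is the divergence of the polynomial field
$\nabla\calL^{-1}F$, so that $|E[F\tr A^3]|\le C\|F\|_4$ by (\ref{meyer}). Since
$E[\tr A^3]=0$ by (\ref{cubic}), we obtain by duality and homogeneity, whenever
$\delta u=0$,
\begin{equation}\label{three}
\begin{gathered}
\|\tr A^2\|_2\le C\|u\|_X^2,\qquad \|\tr A^3\|_{4/3}\le C\|u\|_X^3,\\
\|\tr AB\|_2\le C\|u\|_X\|v\|_{4,1}.
\end{gathered}
\end{equation}

In general write $u=u_0+v$ with $v=\nabla\calL^{-1}\delta u$. Then $\delta u_0=0$
and $\|v\|_{4,1}+\|u_0\|_X\le C\|u\|_X$. Let $A=\nabla u_0$, $B=\nabla v$. The first
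inequality follows from (\ref{three}) and $|\tr B^2|\le|B|_2^2$. The second follows
from (\ref{three}) and
$$
|\tr(A+B)^3-\tr A^3|\le 7\,|B|_2\,(|A|_4+|B|_4)^2 .
$$
\nqed

\noindent
The next lemma provides the building blocks of the examples. They have a derivative
of size $\eps$, but the change of volume appears only at the order $\eps^m$, where
its dependence on $t$ is prescribed. Periodic means $2\pi$-periodic in each
variable.

\begin{lemma}\label{lem-cell}
Let $R$ be a real polynomial of degree at most $m$, $m\geq 1$, with $R(0)=0$, and let
$g(\theta)=\prod_{i=1}^m\cos\theta_i$. There is a constant $C=C(R,m)$ and, for each
$0<\eps\le1$, a smooth periodic map $v:\R^m\to\R^m$ such that
$\|\nabla v\|\le C\eps$, $\dv v=\eps^mR'(0)g$ and
$$
|\det(I+t\nabla v)-1-\eps^mR(t)g|\le C\eps^{m+1}\qquad(|t|\le1).
$$
\end{lemma}
\nproof
Write $R(t)=\sum_{j=1}^m(-1)^{j-1}c_jt^j$ and define
$$
v^j(\theta)=\eps\sin\theta_{j+1}+c_j\,\eps^{m-j+1}\sin\theta_1\prod_{i>j}\cos\theta_i,
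$$
the first term being omitted for $j=m$. Clearly $\|\nabla v\|\le C\eps$. The first
column $y$ of $\nabla v$ has the entries
$y_j=c_j\eps^{m-j+1}\cos\theta_1\prod_{i>j}\cos\theta_i$. If we replace this column
by zero, we obtain a strictly upper triangular matrix $N$. Hence $\dv v=y_1$ and
$$
\det(I+t\nabla v)=1+t\sum_{j=1}^m\big((I+tN)^{-1}\big)_{1j}\,y_j .
$$
For $j<i\le m$ we have $m-j+1\ge i-j+1$, therefore
$$
N_{ji}=\eps^{i-j}\big(1_{\{i=j+1\}}\cos\theta_i+O(\eps)\big).
$$
Summing the finite Neumann series over the increasing paths from $1$ to $j$, we get
$$
\big((I+tN)^{-1}\big)_{1j}
=\eps^{j-1}\Big((-t)^{j-1}\prod_{i=2}^j\cos\theta_i+O(\eps)\Big),
$$
and the result follows by substitution.
\nqed

\noindent
For the lower bound we shall need an elementary fact about polynomials.

\begin{lemma}\label{lem-poly}
Let $t_1,\dots,t_m$ be distinct points of an open interval $J$. There are a finite
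set $S\subset J$ and a constant $C$ such that the coefficients of any real
polynomial $Q$ of degree less than $2m$ are bounded in absolute value by
$$
C\Big(\sum_{s\in S}Q(s)^++\sum_{j=1}^mQ(t_j)^-\Big).
$$
\end{lemma}
\nproof
If $Q\le0$ on $J$ and $Q(t_j)\ge0$ for all $j$, then each $t_j$ is a multiple zero,
so $Q=0$. Thus the open sets $\{Q:Q(s)>0\}$, $s\in J$, and $\{Q:Q(t_j)<0\}$ cover
the unit sphere of this space of polynomials. A finite subcover defines $S$. The
expression in parentheses is then continuous and strictly positive on the sphere,
and it is positively homogeneous.
\nqed

\section{Infinite dimensional case}
\noindent
Let $X$ be the space of fields on $W$ such that $\delta u$ exists and
$\|u\|_X<\infty$. By (\ref{meyer}), $\DD_{4,1}(H)$ is continuously injected into $X$.
If $u\in X$, the fields $P_\tau u$ and $\pi_nE[u|V_n]$ belong to $\DD_{4,1}(H)$ and
converge to $u$ in $X$. For the first, this follows from the strong continuity of
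$P_\tau$ on vector valued $L^4$-spaces. For the second, it follows from
(\ref{cond}), martingale convergence and the fact that $\pi_nA\pi_n\to A$ in $S_4$.
In particular the cylindrical polynomial fields are dense in $X$.

By Proposition \ref{prop-traces} and polarization, the symmetric multilinear maps
associated with $\tr(\nabla u)^2$ and $\tr(\nabla u)^3$ are bounded. Consequently
these two traces have unique continuous extensions
$$
T_2:X\to L^2(\mu),\qquad T_3:X\to L^{4/3}(\mu),
$$
which agree with the ordinary traces on $\DD_{4,1}(H)$. For $u\in X$ we define
\begin{equation}\label{jac}
\La(u)=\Det_4(I+\nabla u)
\exp\Big(-\delta u-\frac12|u|^2-\frac12T_2(u)+\frac13T_3(u)\Big).
\end{equation}
By (\ref{det-1}) this is the former Jacobian if $u\in\DD_{4,1}(H)$.

\begin{thm}\label{thm-S4}
Let $u\in X$. Then $\La(P_\tau u)\to\La(u)$ in probability as $\tau\to0$. If $U$ is
monotone, then $\La(u)\geq 0$, $\La(u)>0$ a.s.\ on the set where $I+\nabla u$ is
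invertible, and
$$
E[f\circ U\,\La(u)]\le E[f]
$$
for all Borel $f\ge0$. In this case $U_t\mu\ll\mu$ for $0\le t<1$, and also for $t=1$
if $I+\nabla u$ is a.s.\ invertible.
\end{thm}
\nproof
Each term of (\ref{jac}) is continuous from $X$ to $L^0(\mu)$, which gives the
convergence. If $U$ is monotone, we apply (\ref{sub}) to $P_\tau u$ and use the Fatou
lemma along a sequence for which $P_\tau u$ and $\La(P_\tau u)$ converge a.s. The
limit $\La(u)$ is non-negative and vanishes only where $\Det_4(I+\nabla u)$ does.
Finally, for $0\le t<1$, $U_t$ is monotone and $I+t\nabla u$ is invertible, since its
quadratic form is at least $(1-t)|h|^2$.
\nqed

\begin{remark}
It follows that $\la(u)=\La(u)$ after passing to a subsequence of $(\tau_n)$. Because
of the fourth moments, Theorem \ref{thm-S4} does not contain (\ref{sub}) for
$\DD_{p,1}(H)$ with $p<4$; the gain is in the Schatten exponent.
\end{remark}

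\noindent
Under a condition of Novikov type, no mass is lost:

\begin{thm}\label{thm-equality}
Assume that $u\in X$ is a strict contraction, that $|\nabla u|_4\in L^\infty(\mu)$ and
that $E[e^{-r\delta u}]<\infty$ for some $r>2$. Then $U\mu$ is equivalent to $\mu$ and
$$
E[f\circ U\,\La(u)]=E[f]\qquad(f\in C_b(W)).
$$
\end{thm}
\nproof
Let $\|\nabla u\|\le\kappa<1$ and choose $q>1$ with $q\kappa<1$ and $q+1\le r$. Put
$u_n=\pi_nE[u|V_n]$. For $|t|\le q$, $I+tu_n$ is a bi-Lipschitz homeomorphism of
$\R^n$, hence
\begin{equation}\label{exact}
E[f\circ(I+tu_n)\,\La(tu_n)]=E[f].
\end{equation}
With the notation of Lemma \ref{lem-moments}, (\ref{det-1}) and (\ref{det-2}) give
$$
\log\La(tu_n)=-ta_n-\frac{t^2}2b_n+\frac{t^3}3c_n+O(1),\qquad|t|\le q,
$$
where the remainder is bounded by a constant independent of $n$. Let
$\alpha_\pm=\frac12(q^{-1}\pm q^{-2})>0$. Then
$$
\alpha_+\log\La(qu_n)+\alpha_-\log\La(-qu_n)
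=-\frac1qa_n-\frac q2b_n+\frac q3c_n+O(1),
$$
and therefore
$$
\La(u_n)^q\le C\,\La(qu_n)^{\alpha_+}\La(-qu_n)^{\alpha_-}
\big(e^{-(q+1)a_n}\big)^{1-1/q}.
$$
The three exponents add up to one. By the H\"older inequality, (\ref{exact}) with
$f=1$, and the Jensen inequality for $a_n=E[\delta u|V_n]$,
$$
E[\La(u_n)^q]\le C\,E\big[e^{-(q+1)\delta u}\big]^{1-1/q}<\infty .
$$
Since $u_n\to u$ in $X$, we conclude that $\La(u_n)\to\La(u)$ in $L^1(\mu)$, and we can
pass to the limit in (\ref{exact}) with $t=1$. The equivalence follows from
$\La(u)>0$.
\nqed

\section{The case of larger Schatten classes}
\noindent
A periodic map can be rescaled so that it becomes uniformly small while its
derivative keeps the same size. We use this to place infinitely many of them in a
single $H$-valued shift. The mean value of a periodic function is denoted by
$\langle\cdot\rangle$.

\subsection{Products of oscillating shifts}

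\begin{lemma}\label{lem-glue}
Let $v_k:\R^{d_k}\to\R^{d_k}$, $k\geq 1$, be smooth and periodic, with
$\|\nabla v_k\|\le\eta_k$, where $0<\eta_k\le\frac14$ and $d_k\eta_k\to0$. Put
$$
D_k(t)=\big\langle(\det(I+t\nabla v_k)-1)^2\big\rangle .
$$
There is a continuous field $u$ with $|u|\le1$, whose derivative is block diagonal,
the $k$-th block having size $d_k$ and norm at most $2\eta_k$, such that:
\begin{enumerate}
\item a time $t\in[-1,1]$ is regular if $\sum_kD_k(t)<\infty$, and singular
otherwise;
\item if $\sum_k\langle(\dv v_k)^2\rangle=\infty$, then $|\delta P_\tau u|\to\infty$
in probability as $\tau\to0$.
\end{enumerate}
If, for all $k$, $d_k=2$ and $v_k=(\partial_2\psi_k,-\partial_1\psi_k)$ with $\psi_k$
periodic, we can have in addition $\delta u=0$.
\end{lemma}
\nproof
\emph{One block.} Fix $k$ and omit it from the notation. Let $0\le\chi\le1$ be smooth,
of compact support and equal to one near the origin. For $\ell>0$ put
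$w^\ell(x)=\ell\chi(\sqrt\ell\,x)v(x/\ell)$. For the last assertion take instead
$$
w^\ell=(\partial_2\Psi-x_2\Psi,\ x_1\Psi-\partial_1\Psi),\qquad
\Psi(x)=\ell^2\chi(\sqrt\ell\,x)\psi(x/\ell),
$$
for which $\delta w^\ell=x\cdot w^\ell-\dv w^\ell=0$. In both cases
$|x|=O(\ell^{-1/2})$ on the support, and as $\ell\to0$, uniformly in $x$,
$$
w^\ell=O(\ell),\qquad x\cdot w^\ell=O(\sqrt\ell),\qquad
\nabla w^\ell=\chi(\sqrt\ell\,x)(\nabla v)(x/\ell)+O(\sqrt\ell).
$$
Under the Gaussian measure, $x/\ell$ modulo $2\pi$ becomes uniformly distributed, and
$\chi(\sqrt\ell\,x)=1$ with a probability tending to one. Hence, uniformly for
$|t|\le1$,
\begin{equation}\label{limits}
\begin{split}
E\big[(\La(tw^\ell)^{1/2}-1)^2\big]&\to
\big\langle(\det(I+t\nabla v)^{1/2}-1)^2\big\rangle,\\
E[(\delta w^\ell)^2]&\to\langle(\dv v)^2\rangle .
\end{split}
\end{equation}
The Mehler formula gives
$\|\nabla P_\tau w^\ell\|\le(e^{2\tau}-1)^{-1/2}\sup|w^\ell|$. On the other hand, for
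fixed $\ell$, $\nabla P_\tau w^\ell\to\nabla w^\ell$ uniformly as $\tau\to0$, because
$w^\ell$ is smooth and of compact support.

\emph{Choice of the scales.} Let $\rho_0=1$. Given $\rho_{k-1}$, choose $\ell_k$ so
small that, for $w_k=w^{\ell_k}$, the expectations in (\ref{limits}) are within
$2^{-k}$ of their limits and, everywhere on $\R^{d_k}$,
\begin{gather}
\|\nabla w_k\|\le2\eta_k,\qquad d_k|w_k|\le2^{-k},\qquad|x\cdot w_k|\le1,\label{c-1}\\
d_k\|\nabla P_\tau w_k\|\le2^{-k}\quad\text{for }\tau\ge\rho_{k-1}.\label{c-2}
\end{gather}
Then choose $0<\rho_k<\rho_{k-1}/2$ such that
\begin{equation}\label{c-3}
d_k\|\nabla P_\tau w_k-\nabla w_k\|\le2^{-k}\quad\text{for }\tau\le\rho_k .
\end{equation}
Split the coordinates of $W$ into consecutive blocks $\xi_k\in\R^{d_k}$ and define
$u=(w_k(\xi_k))_{k\ge1}$, which we write as $u=\sum_kw_k$. The series converges
uniformly in $H$. Thus $u$ is continuous and satisfies the stated bounds, and
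$\delta u=0$ if all the $\delta w_k$ vanish.

\emph{The dichotomy.} Fix $|t|\le1$. Each $I+tw_k$ is a diffeomorphism of $\R^{d_k}$,
so the variables $Z_k=\La(tw_k)$ are independent, strictly positive and of mean one.
If $\gamma$ is the Gaussian measure of the block, $I+tw_k$ maps the pair
$(\gamma,Z_k\gamma)$ to $((I+tw_k)\gamma,\gamma)$. The squared Hellinger distance of
the latter pair is therefore $E[(\sqrt{Z_k}-1)^2]$. Since $d_k\eta_k\to0$, the
determinants $\det(I+t\nabla v_k)$ tend uniformly to one, and by (\ref{limits}) these
squared distances are summable if and only if $\sum_kD_k(t)<\infty$. If the series
diverges, $U_t\mu\perp\mu$ by the Kakutani theorem. If it converges, $\prod_kZ_k$
converges a.s.\ and in $L^1$ to some $Z>0$, and the change of variables formula for
finitely many blocks gives in the limit $E[f\circ U_t\,Z]=E[f]$ for $f\in C_b(W)$.

\emph{Identification of the limit.} For $0<\tau\le1$ define $K=K(\tau)$ by
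$\rho_K<\tau\le\rho_{K-1}$. By (\ref{c-1}) and (\ref{c-2}), $\sum_kP_\tau w_k$
converges in $\DD_{2,1}(H)$, hence
$\log\La(tP_\tau u)=\sum_k\log\La(tP_\tau w_k)$. On the $d\times d$ matrices of norm
at most $\frac12$, the function $\log\det(I+\cdot)$ is $2d$-Lipschitz for the operator
norm. Using (\ref{c-1}), together with (\ref{c-3}) for $k<K$ and (\ref{c-2}) for
$k>K$, we get
$$
\big|\log\La(tP_\tau w_k)-1_{\{k<K\}}\log Z_k\big|
\le2^{-k}\Big(3+\frac{2|\xi_k|}{d_k}\Big)+4d_K\eta_K1_{\{k=K\}} .
$$
The first term on the right is a.s.\ summable in $k$, and $d_K\eta_K\to0$ as
$\tau\to0$. For fixed $k$ the left side tends to zero. By dominated convergence, along
any sequence $\tau\to0$,
$$
\log\La(tP_\tau u)-\sum_{k<K(\tau)}\log Z_k\to0\quad\text{a.s.}
$$
This completes the proof of (1). The same argument, with the trace in place of
$\log\det(I+\cdot)$, shows that $\delta P_\tau u-\sum_{k<K(\tau)}\delta w_k\to0$. The
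variables $\delta w_k$ are independent, centered and uniformly bounded. Under the
hypothesis of (2) the sum of their variances diverges, and (2) follows from the
central limit theorem.
\nqed

\noindent
The amplitudes will be chosen as follows. Let $m\ge1$ and let $(\sigma_j)$ be
positive and non-increasing, with $\sum_j\sigma_j^{2m}=\infty$. For a small
$\eps_0>0$ put
\begin{equation}\label{ampl}
\eps_k=\eps_0\min\big(\sigma_{mk},\,k^{-1/(2m)}\big).
\end{equation}
Then $\sum_k\eps_k^{2m+2}<\infty$, while $\sum_k\eps_k^{2m}=\infty$. Indeed, if the
latter series converged, monotonicity would give $k\eps_k^{2m}\to0$, hence
$\eps_k=\eps_0\sigma_{mk}$ for large $k$, whereas $\sum_k\sigma_{mk}^{2m}=\infty$.
Suppose that Lemma \ref{lem-glue} is applied with $d_k=m$ and $\eta_k=C\eps_k$, where
$C\eps_0\le\frac14$. For $m(k-1)<j\le mk$, removing the first $k-1$ blocks shows that
$s_j(\nabla u)\le2\eta_k\le\sigma_{mk}$. Thus
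\begin{equation}\label{bounds}
|u|\le1,\qquad\|\nabla u\|\le\tfrac12,\qquad s_j(\nabla u)\le\sigma_j\quad(j\ge1).
\end{equation}

\begin{thm}\label{thm-sharp}
Let $(\sigma_j)$ be positive and non-increasing, with $\sum_j\sigma_j^4=\infty$. There
is a continuous field $u$ satisfying (\ref{bounds}) and $\delta u=0$, such that
$$
(I+tu)\mu\perp\mu\quad\text{and}\quad\la(tu)=0\ \text{a.s.}
$$
for every $t$ with $0<|t|\le1$.
\end{thm}
\nproof
Take (\ref{ampl}) with $m=2$ and $\psi_k=\eps_k(\cos\theta_1-\cos\theta_2)$, so that
$v_k=\eps_k(\sin\theta_2,\sin\theta_1)$. Then
$\det(I+t\nabla v_k)=1-t^2\eps_k^2\cos\theta_1\cos\theta_2$ and
$D_k(t)=t^4\eps_k^4/4$, which is not summable for $t\ne0$. We conclude with Lemma
\ref{lem-glue}.
\nqed

\begin{remark}
This field satisfies all the hypotheses of Theorems \ref{thm-S4} and
\ref{thm-equality} except those on $|\nabla u|_4$, and for $\sigma_j=j^{-1/4}$ the
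norm $|\nabla u|_p$ is bounded for each $p>4$. Together with Theorem
\ref{thm-equality}, it shows that (\ref{bounds}) and $\delta u=0$ force $U\mu\ll\mu$
if and only if $(\sigma_j)\in\ell^4$. Moreover $u\in\DD_{p,s}(H)$ for all $0<s<1$ and
$1<p<\infty$, since
$\|w_k\|_{p,s}\le C\|w_k\|_p^{1-s}\|w_k\|_{p,1}^s\le C2^{-k(1-s)}$. Hence no
fractional differentiability of order less than one prevents the sub-Jacobian from
vanishing.
\end{remark}

\begin{remark}
The same blocks with $\sum\eps_k^4<\infty=\sum\eps_k^2$ give fields to which Theorem
\ref{thm-equality} applies. If the $\ell_k$ are small enough, then
$E[|\nabla w_k|_2^2]\ge\eps_k^2/2$. These variables being independent and uniformly
bounded, $\nabla u$ is then almost surely not Hilbert--Schmidt.
\end{remark}

\subsection{Segments of monotone shifts and renormalization}
We now prescribe the times at which the class of $\mu$ is preserved.

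\begin{thm}\label{thm-finite}
Let $\Gamma\subset[-1,1]$ be a set of $m$ points containing $0$, and let $(\sigma_j)$
be positive and non-increasing, with $\sum_j\sigma_j^{2m}=\infty$. There is a
continuous field $u$ satisfying (\ref{bounds}) for which the points of $\Gamma$ are
regular and all the other points of $[-1,1]$ are singular. Besides,
$|\delta P_\tau u|\to\infty$ in probability as $\tau\to0$.
\end{thm}
\nproof
Let $R(t)=\prod_{s\in\Gamma}(t-s)$ and let $v_k$ be the map of Lemma \ref{lem-cell}
with the amplitude (\ref{ampl}). Since $\langle g^2\rangle=2^{-m}$,
\begin{equation}\label{Dk}
D_k(t)^{1/2}=\eps_k^m\big(2^{-m/2}|R(t)|+O(\eps_k)\big)
\end{equation}
uniformly on $[-1,1]$. Hence $\sum_kD_k(t)<\infty$ if and only if $R(t)=0$. Also
$R'(0)\ne0$, so that $\langle(\dv v_k)^2\rangle=2^{-m}R'(0)^2\eps_k^{2m}$ is not
summable. Both claims follow from Lemma \ref{lem-glue}.
\nqed

\begin{remark}
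For $\Gamma=\{0,1\}$ we get two monotone shifts, $I$ and $U$, with strictly positive
Jacobians, whose midpoint maps $\mu$ to a singular measure. Therefore the
log-concavity of the sub-Jacobian, stated in \cite[Corollary 7]{F-U} for all monotone
shifts, does not hold in this generality, and no other definition of the sub-Jacobian
which recovers these two Jacobians can restore it. Its proof uses the log-concavity of
the determinant, which requires symmetric matrices: for the plane rotation $A$ by a
right angle, $\det(I+tA)=1+t^2$. This objection does not concern the applications in
\cite{F-U} to transport maps, whose derivatives are symmetric.
\end{remark}

\noindent
Here is the corresponding lower bound. It assumes neither a product structure nor the
existence of $\delta u$.

\begin{thm}\label{thm-lower}
Let $u$ be a strict contraction with $E[|\nabla u|_{2m}]<\infty$ and put
$u_n=P_{\tau_n}u$. Let $t_1,\dots,t_m$ be distinct points of $[-1,1]$, one of which
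may be $0$, and let
$$
G=\{\la(t_1u)>0,\dots,\la(t_mu)>0\}.
$$
Then, for every $t\in[-1,1]$, the sequences $1_G\,\delta u_n$ and
$1_G\log\Det_2(I+t\nabla u_n)$ are bounded in probability, and $U_t(1_G\mu)\ll\mu$.
\end{thm}
\nproof
Let $\|\nabla u\|\le\kappa<1$, choose $q>1$ with $q\kappa<1$ and put $J=(-q,q)$. Since
$u_n\in\DD_{2,1}(H)$, we can define the random polynomial
$$
Q_n(t)=-t\,\delta u_n-\sum_{i=2}^{2m-1}\frac{(-t)^i}{i}\tr(\nabla u_n)^i,
$$
whose degree is less than $2m$. By (\ref{det-1}) and (\ref{det-2}), for $t\in J$,
$$
|\log\La(tu_n)-Q_n(t)|\le C\big(|\nabla u_n|_{2m}^{2m}+|u_n|^2\big).
$$
The right side is bounded in probability, because
$E[|\nabla u_n|_{2m}]\le E[|\nabla u|_{2m}]$ and $\|u_n\|_2\le\|u\|_2$.

For $s\in J$ the shift $I+su_n$ is monotone, so $E[\La(su_n)]\le1$ by (\ref{sub}).
Hence $Q_n(s)^+$ is bounded in probability. On $G$ we have $\inf_n\La(t_ju_n)>0$
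a.s., since each term and the lower limit are strictly positive. Hence
$1_GQ_n(t_j)^-$ is bounded in probability. By Lemma \ref{lem-poly} the same is true
of all the coefficients of $1_GQ_n$. It is therefore true of $1_G\,\delta u_n$, of
$1_G\log\La(tu_n)$ and of $1_G\log\Det_2(I+t\nabla u_n)$.

Fix $t\in[-1,1]$ and $\eps>0$. There is $c>0$ such that
$\mu(G\cap\{\La(tu_n)<c\})\le\eps$ for all $n$. For continuous $0\le f\le1$,
(\ref{sub}) gives
$$
E[1_G\,f\circ U_t]=\lim_nE[1_G\,f\circ(I+tu_n)]\le\eps+c^{-1}E[f].
$$
The inequality between the two ends extends to the indicators of open sets by
monotone convergence. A null set is contained in open sets of arbitrarily small
measure, so its $U_t(1_G\mu)$-measure is at most $\eps$, and $\eps$ is arbitrary.
\nqed

\begin{corollary}
Let $1\le p<\infty$ and consider the strict contractions $u$ with
$|\nabla u|_p\in L^\infty(\mu)$.
\begin{enumerate}
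\item Let $\Gamma\subset[-1,1]$ have $m$ points and contain $0$. There is such a $u$
with $\la(tu)>0$ a.s.\ for $t\in\Gamma$, and with a singular time in $[-1,1]$, if and
only if $p>2m$.
\item There is such a $u$ with $\la(u)>0$ a.s., and with $(\delta P_{\tau_n}u)$ not
bounded in probability, if and only if $p>4$.
\end{enumerate}
\end{corollary}
\nproof
For the existence use Theorem \ref{thm-finite} with $\sigma_j=j^{-1/(2m)}$, and for
the non-existence use Theorem \ref{thm-lower}. In the second part take
$\Gamma=\{0,1\}$ and note that $\la(0)=1$.
\nqed

\begin{remark}
In the example with $\Gamma=\{0,1\}$, the logarithms of both factors
$\Det_2(I+\nabla P_\tau u)$ and $\exp(-\delta P_\tau u)$ diverge in probability,
although the Jacobians converge to the true Jacobian of $U$. This realizes the kind
of renormalization envisaged in \cite[Remark 3]{F-U}. Let us stress that Theorem
\ref{thm-lower} assumes the positivity of the sub-Jacobians. We do not know whether
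the mere absolute continuity of the measures $U_{t_j}\mu$ would be sufficient.
\end{remark}

\noindent
If the derivative is only compact, the only remaining restriction is the one that
holds for arbitrary shifts:

\begin{thm}\label{thm-Fsigma}
For any measurable $u:W\to H$, the set of non-singular times in $[-1,1]$ is an
$F_\sigma$ set containing $0$. Conversely, for any such set $\Gamma$ there is a
continuous field $u$, with $|u|\le1$ and $\nabla u$ compact of norm at most $\frac12$,
for which the points of $\Gamma$ are regular and the other points of $[-1,1]$ are
singular.
\end{thm}
\nproof
The total variation of $U_t\mu-\mu$ is the supremum of $E[f\circ U_t]-E[f]$ over the
continuous $f$ with $|f|\le1$. It is thus lower semi-continuous in $t$, and the set
where it is less than $2$ is an $F_\sigma$.

Conversely, let $\Gamma$ be the union of an increasing sequence of compact sets
$\Gamma_n\ni0$. The continuous functions $\min(1,i\operatorname{dist}(t,\Gamma_n))$,
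$i\ge0$, increase from $0$ to the indicator of the complement of $\Gamma_n$. Enumerate
the square roots of their successive differences, for all $i$ and $n$, as a sequence
$(\phi_r)_{r\geq 1}$. Then $\phi_r(0)=0$ and
$\sum_r\phi_r(t)^2=\#\{n:t\notin\Gamma_n\}$, which is finite exactly on $\Gamma$.

For each $r$ choose a polynomial $R$, of degree at most $m=m_r\geq 1$, with $R(0)=0$
and $|R-\phi_r|\le2^{-r}$ on $[-1,1]$. Take $N$ copies of the map of Lemma
\ref{lem-cell} with $\eps=\sqrt2\,N^{-1/(2m)}$. As in (\ref{Dk}), their common
function $D$ satisfies $(ND(t))^{1/2}=|R(t)|+O(\eps)$ uniformly on $[-1,1]$. We choose
$N=N_r$ so large that this error is at most $2^{-r}$ and that $mC(R,m)\eps\le2^{-r-2}$.
Listing all these copies, for $r=1,2,\dots$, we obtain a sequence $(v_k)$ which
satisfies the hypotheses of Lemma \ref{lem-glue}, and $\sum_kD_k(t)<\infty$ if and only
if $t\in\Gamma$. The derivative of the resulting field is compact because
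$\eta_k\to0$.
\nqed

\end{document}
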